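# Ideal learning of Bayes a posteriori probabilities by three-layer neural networks from finite samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A three-layer logistic network of fixed size can approximate the a posteriori probability of two Gaussian classes in $R^n$, but only with unbounded weights. We study networks with $m$ hidden units and unrestricted weights which minimize the training error on $N$ samples, for fixed $n,m$ and $N\to\infty$. Let $m_0\le n+1$ be the least sufficient number of hidden units, let $m\ge m_0$, and put $J=\lfloor (m-m_0)/2\rfloor$.

First, we prove that the squared $L^2$ error of the least-squares network has exact order $1/N$ if $m=m_0$, and exact order $(\log N)/N$ if $m\ge m_0+2$. For equal covariance matrices it is $(nJ/2+o_P(1))(\log N)/N$.

Second, we prove that the maximum log-likelihood ratio is $(nJ+o_P(1))\log N$, and that the trained hidden layer contains $J$ pairs of steep units with almost the same hyperplane. This holds for equal covariance matrices. It also holds when the true function is any finite logistic network with Gaussian inputs, a case in which only the order was known. For unequal covariance matrices it holds after a slight truncation of the cross-entropy. In these cases the critical penalty for selecting $m$ is $(n/2)\log N$ per hidden unit.

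*Keywords:* Three-layer neural network; Bayes decision theory; A posteriori probability; Learning curve; Likelihood ratio; Internal representation; Model selection

## 1. Introduction

Networks trained with teacher signals 0 and 1 are widely used to estimate a posteriori probabilities (Ruck et al., 1990). For two Gaussian classes in $R^n$, Funahashi (1998) proved that $2n$ hidden units recover the a posteriori probability if the sample is infinite and learning is ideal, that is, if the error reaches its infimum. Ito and Srinivasan (2005) reduced the number of units. The weights must diverge in such approximations (cf. Kranz et al., 2025). Hence the statistical theories that assume a compact parameter set (Watanabe, 2009; Rynkiewicz, 2010) do not describe ideal learning from a finite sample.

Little is known exactly for unrestricted weights, even if the true function is itself a network. Hagiwara et al. (1993) pointed out that the usual count of parameters fails. Fukumizu (2003) proved, for one-dimensional inputs, that two redundant units make the log-likelihood ratio at least of order $\log N$. Upper bounds of this order come from the finiteness of the Vapnik–Chervonenkis (VC) dimension. To our knowledge the constant has not been determined. We consider two problems:

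1. What do the hidden units represent after ideal learning from $N$ samples?
2. How do the training error and the distance from the a posteriori probability depend on the number of hidden units?

We show that overfitting of order $\log N$ has a single cause in the settings of this paper. Two spare units combine to cut out a thin slab, and they can choose among about $N^n$ slabs. The main work is the converse, that no other cancellation among unbounded weights contributes at this order. It rests on a pointwise inequality (Lemma 5): a network can have a narrow peak only near two steep units whose hyperplanes almost coincide.

Several ideas come from earlier work. Narrow bumps made of two units are used by Fukumizu (2003), and scans over thin geometric sets by Arias-Castro et al. (2005). Step functions on a line show a similar transition in rates (Gao et al., 2020). Gassiat and van Handel (2014) control local entropy for mixtures through an envelope of normalized differences. Recurrences for exponential sums, and difference operators which annihilate ridge functions (see Pinkus, 2015), are classical.

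## 2. Feedforward neural networks and finite samples

Let $\sigma(t)=1/(1+\exp(-t))$, and let $\mathcal N_m$ be the set of functions

$$f(x)=a_0+\sum_{i=1}^m a_i\sigma(w_i\cdot x+b_i),\qquad x\in R^n,$$

with arbitrary real weights. The output of the network is $F=\sigma(f)$.

The samples $(X_i,Y_i)$, $i\le N$, are independent copies of $(X,Y)$. Here $X$ has density $p$, $Y\in\{0,1\}$, and $P(Y=1\mid X=x)=\eta(x)=\sigma(g(x))$. We assume throughout that

- $p$ is a finite mixture of nondegenerate Gaussian densities;
- $g$ is a polynomial of degree at most $k$, where $k\ge1$, plus a member of some $\mathcal N_{m_*}$.

We say that $g$ has *linear growth* if the polynomial is affine. We put

$$v=\eta(1-\eta),\qquad \Delta=F-\eta,\qquad e^2(f)=\int\Delta^2p\,dx .$$

The letters $c,C$ denote positive constants depending only on $m$ and the distribution, and "whp" means with probability tending to one. We set $R=(\log N)^{2/3}$. Then $P(|X|>R)=O(N^{-3})$, so whp all samples satisfy $|X_i|\le R$.

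The amount by which a network beats the true probability in squared training error is

$$G(f)=\sum_i\big[(Y_i-\eta(X_i))^2-(Y_i-F(X_i))^2\big].$$

By the formula of Ruck et al. (1990), $EG(f)=-Ne^2(f)$. For $0\le\alpha\le1/4$ we also define

$$\gamma_f^\alpha(x,y)=\int_{\eta(x)}^{F(x)}\frac{y-s}{\max\{s(1-s),\alpha\}}\,ds,\qquad \Lambda^\alpha(f)=\sum_i\gamma^\alpha_f(X_i,Y_i).$$

Thus $\Lambda^0$ is the log-likelihood ratio, which corresponds to the cross-entropy, and $\Lambda^{1/4}=2G$. Also $|\gamma_f^\alpha|\le|f-g|$. We speak of the *truncated cross-entropy* when $\alpha=\alpha_N\to0$ and $\alpha_N\log N\to\infty$.

The suprema of these criteria need not be attained. An *ideal learner* is a measurable choice $\hat f\in\mathcal N_m$ whose criterion is within $o_P(1)$ of the supremum.

We use three known facts.

**(V1)** The subgraphs of the functions $F$, $f\in\mathcal N_m$, have finite VC dimension (Karpinski and Macintyre, 1997).

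**(V2)** If a class has VC subgraphs and envelope $\Phi$, then for every probability measure $Q$ and $0<\epsilon<1$ it is covered by $A\epsilon^{-A}$ balls of radius $\epsilon\|\Phi\|_{L^2(Q)}$ in $L^2(Q)$. The constant $A$ depends only on the VC dimension (van der Vaart and Wellner, 1996, Theorem 2.6.7).

**(V3)** For a class with such covering bounds, $E\sup_u|\sum_i(u(X_i,Y_i)-Eu)|\le A'\sqrt N\|\Phi\|_2$, where $A'$ depends only on $A$ (ibid., Theorem 2.14.1).

Below, $\sum u$ abbreviates $\sum_i u(X_i,Y_i)$. We first record a standard bound whose constant is not sharp.

**Lemma 1.** *Let $\Phi_N(x,y,s,t)$ be measurable, bounded in absolute value by $\log N$, and $N$-Lipschitz in each of $s,t\in[0,1]$. Then whp, for all $f,f'\in\mathcal N_m$, the function $u=\Phi_N(x,y,F(x),F'(x))$ satisfies*

$$\sum u\le NE(\exp u-1)+C_0\log N,$$

*where $C_0$ depends only on $n,m$.*

**Proof.** Round $F,F'$ down to multiples of $N^{-3}$. This changes both sides by $O(1)$. By (V1) and Sauer's lemma, the rounded pairs have at most $N^C$ restrictions to any $2N^6$ points.

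Draw an auxiliary sample of size $N^6$, with empirical mean $E'$. The VC inequality gives $|E'\exp u-E\exp u|\le1/N$ for all rounded pairs, whp. Now draw $N$ points from the auxiliary sample with replacement. Markov's inequality and a union bound give, whp,

$$\sum u\le N\log E'\exp u+(C+1)\log N$$

for all rounded pairs. Whp no index is drawn twice, and conditionally on this event the $N$ points have the law of the original sample. Finally use $\log z\le z-1$. *q.e.d.*

Suppose that $\alpha=1/4$ or that the cross-entropy is truncated. We can write $\gamma_f^\alpha=(y-\eta)A-D$, where $A,D$ do not depend on $y$, $|A|\le|\Delta|/\alpha$ and $D\ge2\Delta^2$. Since also $|\gamma_f^\alpha|\le|\Delta|/\alpha$, we have $E[\exp(\alpha^2\gamma_f^\alpha)\mid X]\le1-\alpha^2\Delta^2$. Hence whp, for all $f$,

$$\Lambda^\alpha(f)\le-Ne^2(f)+C_0\alpha^{-2}\log N.\tag{1}$$

Next fix $0<\delta<1/10$ and put $\lambda=(\delta\alpha/2)\log N$. Where $v<N^{-\delta}$, and for large $N$,

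$$E[\exp(\lambda\gamma_f^\alpha)\mid X]\le\exp\big(-2\lambda\Delta^2+v\lambda^2\alpha^{-2}\Delta^2N^{\delta/2}\big)\le1 .$$

Therefore whp, for all $f$,

$$\sum\gamma_f^\alpha\,1_{\{v<N^{-\delta}\}}\le 2C_0/(\delta\alpha)=o(\log N).\tag{2}$$

## 3. Bayes decision theory and the least number of hidden units

For two distinct Gaussian classes with positive a priori probabilities and covariance matrices $\Sigma_1,\Sigma_2$, the function $g$ is the usual Bayes discriminant function. It is a polynomial of degree at most two with Hessian $\Sigma_2^{-1}-\Sigma_1^{-1}$, so our assumptions hold.

In general, let $m_0$ be the least $m$ with $\inf_{\mathcal N_m}e=0$. It is finite, because polynomials are limits of networks of fixed size (Toda et al., 1991). From now on, unless stated otherwise,

$$m\ge m_0,\qquad J=\lfloor(m-m_0)/2\rfloor .$$

The following proposition is proved in Section 4.2.

**Proposition 1.** *There are $W,\epsilon_0>0$ with the following properties.*

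*(a) If $f\in\mathcal N_m$ and $e(f)<\epsilon_0$, then at least $m_0$ units have $|w_i|\le W$.*

*(b) The function $g$ is a limit of members of $\mathcal N_{m_0}$, locally uniformly with all derivatives.*

*(c) If $f\in\mathcal N_{m_0}$ and $e(f)<\epsilon_0$, then $|\Delta(x)|\le C\exp(C|x|)\,e(f)$.*

We increase $W$, if necessary, so that it also bounds the input weights in $g$. For completeness we evaluate $m_0$ for Gaussian classes. The upper bound is essentially that of Ito and Srinivasan (2005).

**Theorem 1.** *For two distinct Gaussian classes, $m_0\le n+1$. Equality holds if $\Sigma_1^{-1}-\Sigma_2^{-1}$ is nonsingular, and $m_0=1$ if $\Sigma_1=\Sigma_2$.*

**Proof.** Diagonalize the quadratic part of $g$. As $\tau\to0$,

$$\frac{2[\sigma(1+\tau t)-\sigma(1)-\tau\sigma'(1)t]}{\tau^2\sigma''(1)}\to t^2 .$$

So $n$ units approximate $g$ up to an affine function, and one further unit approximates that function. If $\Sigma_1=\Sigma_2$, then $g$ is affine and nonconstant, so $m_0=1$.

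In the nonsingular case $g$ has a nondegenerate critical point. If $m_0\le n$, then by Proposition 1(b) so does some $f\in\mathcal N_n$. A nonsingular Hessian requires all $a_i\ne0$ and linearly independent $w_i$. But then $\nabla f=\sum a_i\sigma'(w_i\cdot x+b_i)w_i$ never vanishes. *q.e.d.*

## 4. Learning theory of the a posteriori probability in the case of finite samples

### 4.1. Relationship between the spare hidden units and the learning curve

Without spare units the rate is that of a regular parametric model, even when the weights diverge.

**Theorem 2.** *If $m=m_0$ and $\hat f$ is an ideal learner for the squared error, then $Ne^2(\hat f)$ and its reciprocal are bounded in probability.*

**Proof.** Proposition 1(b) gives $\sup G\ge0$, so $e(\hat f)\to0$ in probability by (1). The summand of $G$ is 2-Lipschitz in $F$. Hence Proposition 1(c), (V2) and (V3) give, for $r<\epsilon_0$,

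$$E\sup_{e(f)\le r}|G(f)+Ne^2(f)|\le Cr\sqrt N.\tag{3}$$

If $Nr^2\ge8$, the probability that $G(f)\ge-1$ for some $f$ with $r/2<e(f)\le r$ is thus at most $C/(r\sqrt N)$. Summing over dyadic $r$ proves the first claim.

For fixed $s>0$, the pair $G(g\pm s/\sqrt N)$ converges in law to $\pm2s\xi-s^2Ev^2$, where $\xi$ is centered Gaussian with variance $Ev^3$. By Proposition 1(b), $\sup G\ge s^2$ with limiting probability close to one when $s$ is small. By (3), the probability that $G(f)\ge s^2/2$ for some $f$ with $e(f)\le\epsilon/\sqrt N$ is at most $C\epsilon/s^2$. This proves the second claim. *q.e.d.*

To describe the spare units, call a unit *steep* if $|w_i|>W$. For steep units put

$$\ell_i(x)=\frac{w_i\cdot x+b_i}{|w_i|},\qquad d_{ij}=\min_\pm\|\ell_i\pm\ell_j\|+\frac1{|w_i|}+\frac1{|w_j|},$$

where $\|\ell\|$ is the Euclidean norm of the coefficients of $\ell$. Select a pair $i<j$ with least $d_{ij}$, remove both units, and repeat until at most one steep unit remains. Let $\mathcal P(f)$ be the set of selected pairs, and define

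$$\Theta(f)=\sum_{(i,j)\in\mathcal P(f)}\min\Big\{1,\frac{\log^+(1/d_{ij})}{\log N}\Big\}.$$

By Proposition 1(a), $\Theta(f)\le J$ if $e(f)<\epsilon_0$. For such networks, $\Theta(f)\to J$ means that there are $J$ disjoint pairs with input weights of size at least $N^{1-o(1)}$, whose hyperplanes agree to within $N^{-1+o(1)}$.

The next proposition replaces the constant of Lemma 1 by a sharp one. Put $Z=\{x:|x|\le R,\ v(x)\ge N^{-\delta}\}$.

**Proposition 2.** *Fix $0<\delta<1/10$ and $\theta\ge0$. Let $\gamma_f(x,y)=\phi_N(x,y,F(x))1_Z(x)$, with $\phi_N$ measurable. Suppose that, uniformly on $Z$, the function $\phi_N(x,y,s)$ is $o(\log N)$, is $N^{o(1)}$-Lipschitz in $s\in[0,1]$, and vanishes at $s=\eta(x)$. Then whp all $f\in\mathcal N_m$ with $e^2(f)\le N^{\delta-1}$ and $\Theta(f)\le\theta$ satisfy*

$$\sum\gamma_f\le NE(\exp\gamma_f-1)+(n\theta+C\delta)\log N .$$

*The constant $C$ does not depend on $\delta$ or $\phi_N$.*

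In the opposite direction we use slabs, that is, regions between two parallel hyperplanes. For $n=1$, an integral over a hyperplane means evaluation at a point.

**Proposition 3.** *Let $\gamma_N(x,y)$ be uniformly bounded measurable functions which, on each compact set and for large $N$, equal a fixed function $\gamma$ continuous in $x$. Suppose that $\lambda>0$ and a hyperplane $H$ satisfy*

$$\int_HE[\exp(\lambda\gamma)-1\mid X=x]\,p(x)\,dx>0.\tag{4}$$

*Then for each $\epsilon>0$, whp there are slabs $S_1,\dots,S_J$ with*

$$\sum\gamma_N1_{S_j}\ge(n/\lambda-\epsilon)\log N\qquad(j\le J).$$

*No sample lies on their boundaries, and only $O(1)$ samples lie in more than one slab.*

Off its boundary, the indicator of a slab is a limit of differences of two units. By Proposition 1(b), for each real $a$,

$$g+a\sum_{j\le J}1_{S_j}\quad\text{is a limit of members of }\mathcal N_m\text{ on the sample.}\tag{5}$$

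**Theorem 3.** *Suppose that the cross-entropy is truncated, or that $\alpha=0$ and $g$ has linear growth. Then every ideal learner for $\Lambda^\alpha$ satisfies*

$$\frac{\Lambda^\alpha(\hat f)}{\log N}\to n\Big\lfloor\frac{m-m_0}2\Big\rfloor\qquad\text{and}\qquad\Theta(\hat f)\to J$$

*in probability.*

**Proof.** Take $\gamma_N=\gamma^\alpha_{g+1}$ and $\gamma=\gamma^0_{g+1}$. Since $E[\exp\gamma\mid X]=1$, Jensen's inequality gives (4) for every $\lambda>1$. Proposition 3 and (5) yield

$$\Lambda^\alpha(\hat f)\ge(nJ-o_P(1))\log N .$$

Also $\Lambda^\alpha(\hat f)\ge-o_P(1)$, by Proposition 1(b).

Consider the truncated case. By (1), $e^2(\hat f)\le N^{\delta-1}$ whp. Write $\gamma(y)=\gamma^\alpha_f(x,y)$. The derivative of $E[\exp\gamma_f^\alpha\mid X=x]$ with respect to $F$ has the sign of

$$\eta(1-F)\exp(\gamma(1)-\gamma(0))-(1-\eta)F .$$

The number $\gamma(1)-\gamma(0)$ lies between $0$ and $f-g$. So this derivative is nonpositive for $F>\eta$ and nonnegative for $F<\eta$. It follows that $E[\exp\gamma^\alpha_f\mid X]\le1$. By (2) and Proposition 2, whp

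$$\Theta(\hat f)\le\theta\quad\text{implies}\quad\Lambda^\alpha(\hat f)\le(n\theta+C\delta)\log N.\tag{6}$$

Now let $\alpha=0$ and let $g$ have linear growth. Then $v\ge\exp(-CR)$ on $|x|\le R$, so $Z$ is this whole ball for large $N$. For $0<\epsilon<1/2$ put

$$\gamma_f=\log\big(\epsilon+(1-\epsilon)\exp\gamma_f^0\big)1_Z .$$

This function satisfies the hypotheses of Proposition 2, and $E\exp\gamma_f=1$. By concavity of the logarithm, $(1-\epsilon)\Lambda^0(f)\le\sum\gamma_f$ whp. On $Z$, the quantity $E[\exp(\gamma_f/2)\mid X]$ is the Hellinger affinity of two Bernoulli laws whose means differ by $(1-\epsilon)\Delta$. It is therefore at most $1-\Delta^2/8$. Lemma 1 gives, whp and for all $f$,

$$(1-\epsilon)\Lambda^0(f)\le-Ne^2(f)/4+C\log N.\tag{7}$$

Thus $e^2(\hat f)\le N^{\delta-1}$ whp, and Proposition 2 gives (6) with an extra factor $1/(1-\epsilon)$.

In both cases $\delta$ and $\epsilon$ are arbitrary. The choice $\theta=J$ gives the upper bound. Comparing (6) with the lower bound shows that $\Theta(\hat f)>\theta$ whp for each $0\le\theta<J$. *q.e.d.*

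For the squared error, the noise level along the slab matters. Define

$$\kappa=\sup_H\frac{4\int_Hv^3p}{\int_Hv^2p}\in(0,1],$$

where the supremum is over all hyperplanes. We have $\kappa=1$ if the Bayes decision surface $g=0$ contains a hyperplane.

**Theorem 4. (Main Theorem)** *Consider two distinct Gaussian classes in $R^n$, or more generally any distribution of Section 2. Let $m\ge m_0$, and let $\hat f\in\mathcal N_m$ be an ideal learner for the squared error.*

*(a) The training error satisfies*

$$\frac{\kappa nJ}2-o_P(1)\le\frac{G(\hat f)}{\log N}\le\frac{nJ}2+o_P(1).$$

*(b) The hidden layer satisfies $\Theta(\hat f)\ge\kappa J-o_P(1)$.*

*(c) The distance from the a posteriori probability satisfies, whp,*

$$\exp(-8/\kappa^2)\,nJ-o_P(1)\le\frac{Ne^2(\hat f)}{\log N}\le C .$$

*(d) If $\kappa=1$ and $g$ has linear growth, then $Ne^2(\hat f)/\log N\to nJ/2$ in probability. In particular, for Gaussian classes with $\Sigma_1=\Sigma_2$,*

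$$e^2(\hat f)=\Big(\frac n2\Big\lfloor\frac{m-1}2\Big\rfloor+o_P(1)\Big)\frac{\log N}N .$$

**Proof.** The summand of $G$ is $\gamma_f=2\Delta(y-\eta)-\Delta^2$. As $a\to0$, uniformly in $x$,

$$E[\exp(\lambda\gamma_{g+a})-1\mid X=x]=a^2(2\lambda^2v^3-\lambda v^2)+O(|a|^3).$$

So for each $\lambda>2/\kappa$, condition (4) holds for some $H$ and $a$. Proposition 3 and (5) give the lower bound in (a).

Inequality (1) gives the upper bound in (c), and hence $\Theta(\hat f)\le J$ whp. Put $\psi(\lambda)=\exp(\lambda(\lambda-2)/2)-1$. Hoeffding's lemma and convexity in $\Delta^2\in[0,1]$ give

$$E[\exp(\lambda\gamma_f)\mid X]\le\exp\big(\lambda(\lambda-2)\Delta^2/2\big)\le1+\psi(\lambda)\Delta^2 .$$

Fix $\lambda>0$. By (2) and Proposition 2, whp the condition $\Theta(\hat f)\le\theta$ implies

$$\lambda G(\hat f)\le\psi(\lambda)N\int_Z(\hat F-\eta)^2p\,dx+(n\theta+C\delta)\log N.\tag{8}$$

Since $\psi(2)=0$, taking $\lambda=2$ proves the upper bound in (a), and also (b). Taking $\lambda=4/\kappa$ and $\theta=J$ proves the lower bound in (c), because $\psi(4/\kappa)\le\exp(8/\kappa^2)$.

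Under the hypotheses of (d), the integral in (8) is $e^2(\hat f)+O(N^{-3})$. So (a) and (8) give

$$\Big(\frac\lambda2-1\Big)nJ\le\psi(\lambda)\frac{Ne^2(\hat f)}{\log N}+o_P(1).$$

Now $\psi(\lambda)/(\lambda-2)\to1$ as $\lambda\to2$. Letting $\lambda$ decrease to 2 gives the lower bound in (d). Letting $\lambda$ increase to 2 gives the upper bound. *q.e.d.*

The Gaussian plug-in rule has squared error $O_P(1/N)$. By Theorems 1 and 4, for $n\ge3$ the ideally trained network with $2n$ hidden units has asymptotic efficiency zero relative to that rule. By Theorem 2, the network with $m_0$ units attains its rate.

The number $m_0$ can be found from the sample.

**Corollary.** *Fix $\bar m\ge m_0+2$, and select $m\le\bar m$ by maximizing $\sup_{\mathcal N_m}\Lambda^\alpha-\beta m\log N$. Under the hypotheses of Theorem 3, whp the selected number equals $m_0$ if $\beta>n/2$ and exceeds $m_0$ if $\beta<n/2$. With $G$ in place of $\Lambda^\alpha$, these conclusions hold for $\beta>n/4$ and $\beta<\kappa n/4$, respectively, for every distribution of Section 2.*

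**Proof.** Inequalities (1) and (7) also hold for $m<m_0$, and show that the supremum is then at most $-cN$. For $m\ge m_0$, apply Theorem 3 or Theorem 4(a). We have $J\le(m-m_0)/2$, with equality at $m=m_0+2$. *q.e.d.*

The criterion of Schwarz (1978) has $\beta=(n+2)/2$. Under the hypotheses of Theorem 3 it is therefore consistent without any bound on the weights.

### 4.2. Proof of the propositions

Put $M=m+m_*$, $K=2^M(k+1)$ and $L=K+2^M$. Call a function *admissible* if it is a polynomial of degree at most $k$ plus a linear combination of at most $M$ units. Thus $f-g$ is admissible, and so is its restriction to a line. Let $\|h\|_*$ be the largest absolute value of a partial derivative of $h$ at 0 of order less than $K$, including order zero. The letter $l$ denotes an integer with $|l|\le L$.

**Lemma 2.** *(a) For each $W'>0$ there is $A$ such that admissible functions with input weights bounded by $W'$ satisfy*

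$$|h(x)|\le A\exp(A|x|)\|h\|_*$$

*on the complex strip $|\mathrm{Im}\,x|\le1/W'$. Every sequence of them with $\|h\|_*=1$ has a subsequence converging locally uniformly, with all derivatives, to a nonzero analytic function.*

*(b) Let $h_j$ be admissible functions of one variable whose input weights tend to zero. If $h_j(l)$ converges for all $l$, then the limits are the values of a polynomial of degree less than $K$.*

**Proof.** Let $s_i=\sigma(b_i)$ and $D=\prod_i(1-s_i+s_i\exp(w_i\cdot x))$. Then

$$Dh=\sum_IP_I(x)\exp(w_I\cdot x),\qquad w_I=\sum_{i\in I}w_i,\qquad\deg P_I\le k,$$

where $I$ runs over the subsets of $\{1,\dots,M\}$.

On a complex line through 0, parametrized with unit speed, $Dh$ solves a monic linear differential equation of order $K$ with bounded constant coefficients. Its initial values are $O(\|h\|_*)$. This gives the stated bound for $Dh$. On the strip, each factor of $D$ has real part at least $\cos(1)\exp(-W'|x|)$. The bound for $h$ follows, and Montel's theorem completes (a).

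For (b), let $T$ be translation by 1. The operator $\prod_I(T-\exp w_I)^{k+1}$ annihilates $Dh_j$ and tends to $(T-1)^K$, while $D\to1$ on $[-L,L]$. *q.e.d.*

**Lemma 3.** *Let $U_j$ be sums of at most $M$ terms $a\sigma(z(t))$, with $z$ affine and $z\le0$ on $[-L,L]$. Suppose that the values $U_j(l)$ are bounded. If all slopes tend to $-\infty$, then $U_j(l)\to0$ for $l\ge-K$. If all slopes tend to $+\infty$, then $U_j(l)\to0$ for $l\le K$.*

**Proof.** The product $D=\prod(1+\exp z)$ lies between 1 and $2^M$. In the first case $(DU_j)(l)$ is a combination of fewer than $2^M$ geometric sequences whose ratios tend to zero. Hence each value is a combination of the preceding $2^M$ values, with coefficients tending to zero. The second case follows by reflection. *q.e.d.*

**Proof of Proposition 1.** Let $f_j\in\mathcal N_m$ with $e(f_j)\to0$. Pass to a subsequence on which $f_j\to g$ almost everywhere, and each $|w_i|$ is bounded or tends to infinity. For the unbounded units, assume also that $w_i/|w_i|$ converges and that $b_i/|w_i|$ converges in $[-\infty,\infty]$.

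There is a ball $\Omega$ on which the argument of each unbounded unit eventually has constant sign. Using $\sigma(z)=1-\sigma(-z)$, make these signs negative. Write $f_j-g=P_j+U_j$, where $U_j$ is the sum of the unbounded units. We claim that $\|P_j\|_*\to0$.

Otherwise, along a subsequence, $\|P_j\|_*$ is bounded below and $P_j/\|P_j\|_*$ converges to a nonzero analytic function $\varphi$. Then $U_j/\|P_j\|_*\to-\varphi$ almost everywhere. Choose $x$ and $\xi$ such that $\varphi(x)\ne0$, all $x+l\xi$ are points of convergence in $\Omega$, and $\xi$ is orthogonal to none of the limiting directions.

Along this progression, split $U_j/\|P_j\|_*=U_j^-+U_j^+$ according to the signs of the slopes. Both parts are bounded. If they were not, we could divide by their largest absolute value and pass to a limit. The two limits would sum to zero, would have disjoint supports by Lemma 3, and would not both vanish, which is impossible. Lemma 3 now gives $\varphi(x)=0$. This contradiction proves the claim.

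By Lemma 2(a), the bounded units together with suitable constants converge to $g$, locally uniformly with all derivatives. By dominated convergence there are at least $m_0$ of them. If (a) failed, we could choose $f_j$ with $e(f_j)\to0$ and fewer than $m_0$ input weights of size at most $j$, a contradiction. Taking $m=m_0$ proves (b).

For (c), it suffices by Lemma 2(a) to prove $\|f-g\|_*\le Ce(f)$ when $e(f)$ is small. Suppose that $f_j\in\mathcal N_{m_0}$, $h_j=f_j-g$, $e(f_j)\to0$ and $e(f_j)/\|h_j\|_*\to0$. There are no unbounded units, so $\|h_j\|_*\to0$ along a subsequence. Along a further subsequence, $(F_j-\eta)/\|h_j\|_*\to v\varphi$ with $\varphi$ analytic and nonzero. This contradicts Fatou's lemma. *q.e.d.*

We next show that one steep unit cannot produce a peak on a line, whatever the amplitudes of the other units.

**Lemma 4.** *For all sufficiently small $\zeta>0$ the following holds. Let $h$ be an admissible function of one variable, each of whose units is of one of these types:*

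- *(A) its slope has absolute value at most $\zeta$;*
- *(B) its slope has absolute value at least $1/\zeta$, and its argument has no zero in $[-L,L]$;*
- *(C) its slope has absolute value at least $1/\zeta$, and its argument vanishes in $[-1/2,1/2]$.*

*If at most one unit is of type (C), then $|h(0)|\le\zeta^{-1}\max_{l\ne0}|h(l)|$.*

**Proof.** Suppose that there are counterexamples with $\zeta\to0$. Using $\sigma(z)=1-\sigma(-z)$, write

$$h=P+U^-+U^++a\sigma(z).$$

Here $P$ contains the polynomial and the units of type (A), and $U^\pm$ are as in Lemma 3. The last term is the unit of type (C), with positive slope, and $a=0$ if there is none.

Normalize so that the largest of $|a|$, $|P(l)|$ and $|U^\pm(l)|$ is 1. Then $|h(0)|\le4$, so $h(l)\to0$ for $l\ne0$. Pass to limits of all these numbers.

By Lemma 3, both $U^\pm$ vanish for $|l|\le K$. Thus $P(l)=0$ for $-K\le l\le-1$, and Lemma 2(b) gives $P=0$. The value at $l=1$ gives $a=0$. The values at $l<-K$ and $l>K$ give $U^-=0$ and $U^+=0$. This contradicts the normalization. *q.e.d.*

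In $R^n$ many hyperplanes may pass near one point, so a further step is needed. Define

$$\rho(x)=\min\Big\{1,\ \min_{(i,j)\in\mathcal P(f)}\big(|\ell_i(x)|+d_{ij}\big)\Big\},$$

with $\rho=1$ if there are no pairs.

**Lemma 5.** *Let $f\in\mathcal N_m$ and $h=f-g$. If $Q\ge1$ and $|x|\le Q$, then*

$$\mathrm{vol}\{y:|y-x|\le1/Q,\ |h(y)|\ge c|h(x)|\}\ge cQ^{-n-2}\rho(x).$$

**Proof.** Of any two steep units $i,j$, one belongs to a selected pair whose distance is at most $d_{ij}$. Hence

$$\rho(x)\le|\ell_i(x)|+|\ell_j(x)|+3Qd_{ij}.\tag{9}$$

*Moving along the hyperplanes.* A polynomial is a combination of powers of linear forms. So $h$ is a sum of a fixed number $M'$ of functions $h_\nu(u_\nu\cdot x)$, with $|u_\nu|=1$. Put

$$r=\frac1{2M'Q},\qquad t=c_1Q^{-3}\rho(x),$$

where $c_1$ is a small constant. Choose independent vectors $\xi_\nu$, uniform in the centered disc of radius $r$ in $u_\nu^\perp$. For $n=1$ they are zero. Put $x_I=x+\sum_{\nu\in I}\xi_\nu$.

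Translation by $\xi_\nu$ fixes the $\nu$th summand of $h$. Therefore $\sum_I(-1)^{|I|}h(x_I)=0$, and

$$|h(x)|\le2^{M'}\max_{I\ne\emptyset}|h(x_I)|.\tag{10}$$

Call a steep unit *close to* $y$ if $|\ell_i(y)|\le t$ and $1/|w_i|\le t$. We show that, with probability at least $1/2$, no $x_I$ with $I\ne\emptyset$ has two close units.

Fix $I$ and $\nu\in I$, and put

$$s_i=|\ell_i(x)|+r\min_\pm|\nabla\ell_i\pm u_\nu| .$$

The variable $\ell_i(x_I)-\ell_i(x)$ is symmetric and log-concave, so $P(|\ell_i(x_I)|\le t)\le2t/|\ell_i(x)|$. If the second term of $s_i$ is nonzero, the independent summand $\nabla\ell_i\cdot\xi_\nu$ has density at most $C$ divided by that term. Together these bounds give

$$P(|\ell_i(x_I)|\le t)\le Ct/s_i .$$

Choose $C_1$ so that this probability is at most $2^{-M'-1}/(m+1)$ whenever $s_i>C_1t$.

At most one unit can have both $s_i\le C_1t$ and $1/|w_i|\le t$. Indeed, two such units would have $d_{ij}\le CQ^2t$. Then (9) would give $\rho(x)\le Cc_1\rho(x)$, which is false for small $c_1$. A union bound over $I$ and the other units proves the assertion.

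*Moving across the hyperplanes.* Let $\xi$ be an independent uniform point of the unit ball. Fix $\zeta<1/(2L)$ so small that Lemma 4 applies and that, with probability at least $1/2$, all steep units have $|\nabla\ell_i\cdot\xi|\ge\zeta$. Take $c_1\le\zeta/W$ and $c_1\le1$.

Suppose that both good events occur, and let $y=x_I$ attain the maximum in (10). For $\tau=t\zeta^{4q+2}$, $q=0,\dots,2m$, the intervals $(\zeta^2\tau,\zeta^{-2}\tau)$ are disjoint. Choose $\tau$ so that its interval contains none of the numbers $|\ell_i(y)|$ and $1/|w_i|$.

Consider the function $s\mapsto h(y+s\tau\xi)$. The units of $g$, the units that are not steep, and the steep units with $1/|w_i|\ge\zeta^{-2}\tau$ are of type (A). Every other unit has slope at least $1/\zeta$ in absolute value. It is of type (B) if $|\ell_i(y)|\ge\zeta^{-2}\tau$. Otherwise it is of type (C) and is close to $y$, so there is at most one such unit.

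By Lemma 4 and (10), with probability at least $1/4$ some point $x_I+l\tau\xi$, with $I\ne\emptyset$ and $l\ne0$, satisfies $|h|\ge c|h(x)|$. There are boundedly many triples $(I,l,\tau)$. For each fixed triple the point is within $1/Q$ of $x$. Its law is a convolution involving the uniform laws on a disc of radius $r$ and on a ball of radius $|l|\tau$. So its density is at most

$$\frac C{r^{n-1}\tau}\le\frac{CQ^{n+2}}{\rho(x)} .$$

The volume bound follows. *q.e.d.*

**Lemma 6.** *For large $N$, the set of $f\in\mathcal N_m$ with $e^2(f)\le N^{\delta-1}$ and $\Theta(f)\le\theta$ has a subset of at most $N^{n\theta+C\delta}$ elements with the following property. For each $f$ in the set, some $f'$ in the subset satisfies $\int_Z(F-F')^2p\le N^{-1-2\delta}$.*

**Proof.** Apply Lemma 5 at $x\in Z$ with $Q=(\log N)^{k+1}$. Both $g$ and $\log p$ vary by $O(1)$ within distance $1/Q$ of $x$. Also

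$$cv\min\{1,|h|\}\le|\Delta|\le\min\{1,|h|\}.$$

Integrating over the set given by Lemma 5, we obtain

$$e^2(f)\ge cQ^{-n-2}N^{-2\delta}\rho(x)\Delta(x)^2p(x).$$

Since $\Delta^2p$ is bounded, it follows that

$$\Delta(x)^2p(x)\le\frac{CN^{4\delta-1}}{\rho(x)+1/N}\qquad(x\in Z).\tag{11}$$

Only pairs with $d_{ij}<1$ and $|\ell_i(0)|\le R+1$ affect $\rho$ on $Z$. For each such pair, take an integer power $s$ of 2 with $s\le\max\{d_{ij},1/N\}<2s$. Approximate $\ell_i$ within $s$ on $|x|\le R$ by a member $\ell'$ of a fixed set of at most $(CR/s)^n$ affine functions with unit gradient.

Since $\prod(1/s)\le CN^{\theta}$, at most $N^{n\theta}(\log N)^C$ lists of data $(s,\ell')$ arise. For networks with a given list, (11) gives

$$\Delta^2p\le CN^{4\delta-1}\Big(1+\sum_{(s,\ell')}\frac1{|\ell'|+s}\Big)\quad\text{on }Z.$$

The integral of the right side over $Z$ is at most $N^{5\delta-1}$. So the functions $\Delta1_Z$ with this list have a common envelope of $L^2(p)$ norm at most $N^{(5\delta-1)/2}$. By (V1) and (V2), they are covered by $N^{C\delta}$ balls of radius $N^{-1/2-\delta}/2$. Choose one network from each ball that contains one. *q.e.d.*

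**Proof of Proposition 2.** Markov's inequality and a union bound prove the assertion for the networks $f'$ of Lemma 6.

For general $f$, choose $f'$ as in that lemma and put $u=\gamma_f-\gamma_{f'}$. Then

$$Eu^2\le N^{-1-2\delta+o(1)},\qquad E\gamma_f^2+E\gamma_{f'}^2\le N^{-1+\delta+o(1)}.$$

Let $B=o(\log N)$, with $B\ge1$, bound $|\phi_N|$ on $Z$. Apply Lemma 1 to $\mu u$, where $\mu=\delta\log N/(2B)$. Since $\exp z-1\le z+z^2\exp|z|$, whp and uniformly in $f$,

$$\sum u-NEu\le\mu N^{1+\delta}Eu^2+\frac{C_0\log N}\mu=o(\log N).$$

Put $\chi(z)=\exp z-1-z$. By the Cauchy–Schwarz inequality,

$$N|E\chi(\gamma_f)-E\chi(\gamma_{f'})|\le N\exp(B)\,E\big[|u|(|\gamma_f|+|\gamma_{f'}|)\big]\le N^{-\delta/2+o(1)}.$$

Thus $\sum\gamma_f-NE(\exp\gamma_f-1)$ exceeds the same expression for $f'$ by at most $o(\log N)$. *q.e.d.*

**Proof of Proposition 3.** We may assume $J\ge1$. Since $z\exp z\ge\exp z-1$, condition (4) implies

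$$\mu:=\int_HE[\gamma\exp(\lambda\gamma)\mid X=x]\,p(x)\,dx>0 .$$

Fix a small $\delta>0$, and define $t$ by $\lambda\mu Nt=n(1-4\delta)\log N$.

Write $H=\{u_0\cdot x=b_0\}$ with $|u_0|=1$. Let the unit vector $u$ and the number $b$ range over maximal $N^{\delta-1}$-separated sets within distance $N^{-\delta}$ of $u_0$ and $b_0$. The slabs $S=\{b<u\cdot x<b+t\}$ form a family whose size is of order $N^{n(1-2\delta)}$.

Distinct parallel slabs are disjoint. For nonparallel slabs, the two-dimensional marginals of $p$ are uniformly bounded, so

$$P(X\in S\cap S')\le Ct^2N^{1-\delta}\le N^{-1-\delta/2}.\tag{12}$$

The probability that a given intersection contains at least $q$ samples is at most $N^{-q\delta/2}$. Hence whp every intersection contains at most $C/\delta$ samples. Almost surely no sample lies on a boundary.

Put

$$T_S=\sum\gamma_N1_S,\qquad D_S=\frac{\exp(\lambda T_S)}{E\exp(\lambda T_S)}.$$

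By (4), the denominator is at least 1 for large $N$. Under the law with density $D_S$ the samples are still independent. Under this law, uniformly in $S$, the variable $\lambda T_S$ has mean $(n(1-4\delta)+o(1))\log N$ and variance $O(\log N)$. Let $A_S$ be the event

$$n(1-5\delta)\log N\le\lambda T_S\le n(1-3\delta)\log N .$$

Then $E[D_S1_{A_S}]\to1$ uniformly, and $D_S\le N^{n(1-3\delta)}$ on $A_S$. For $S\ne S'$, (12) gives

$$E[D_SD_{S'}]=\big(1+O(P(X\in S\cap S')+t^2)\big)^N=1+o(1).$$

Divide the family into $J$ parts of comparable size, and let $V$ be the average of $D_S1_{A_S}$ over one part. Then

$$EV\to1,\qquad EV^2\le1+o(1)+O(N^{-n\delta}).$$

So $V\to1$ in probability, and whp some $A_S$ occurs in each part. Taking $\delta$ small completes the proof. *q.e.d.*

## 5. Summary

We studied ideal learning from $N$ samples by three-layer logistic networks of fixed size with unrestricted weights. With $J=\lfloor(m-m_0)/2\rfloor$, we proved the following.

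1. For two Gaussian classes, the squared error of the least-squares network has order $1/N$ with no spare unit, and order $(\log N)/N$ with two or more. For equal covariance matrices the leading constant is $nJ/2$.
2. If $g$ is affine plus a finite network and the inputs follow a Gaussian mixture, the maximum log-likelihood ratio is $(nJ+o_P(1))\log N$. The trained network then contains $J$ almost coincident pairs of steep units, and the critical penalty is $(n/2)\log N$ per unit. With the truncated cross-entropy, the same holds for arbitrary Gaussian classes.

For unequal covariance matrices we have not determined the exact constant of the squared-error learning curve, or that of the untruncated likelihood ratio. The exact order with one spare unit also remains open. Our results concern global minimization of the training error, and make no claim that Back-Propagation reaches that minimum.
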